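# A COVERAGE HORIZON FOR THE QUANTILE CONFIDENCE INTERVALS OF NOISE-FREE PROBABILISTIC BRANCH AND BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic branch and bound with confidence intervals (PBnB with CI) produces a shrinking sequence of intervals for a quantile. Each is justified by the premise that no subregion has been wrongly pruned or maintained. We ask how long the intervals survive the failure of that premise. For noise-free functions on a cube of dimension $d\ge2$, with cyclic branching and volume tolerance $\varepsilon\to0$, we identify an explicit iteration $k^*$ at which coverage collapses. For every nonconstant Lipschitz function and most levels, the intervals up to shortly before $k^*$ have simultaneous coverage at least $1-\alpha-o(1)$. For a $C^2$ function with a random linear perturbation and a random quantile, with probability tending to one, no interval from shortly after $k^*$ onward contains the quantile. We derive an observable stopping rule that does not involve the dimension. We also show that consulting neighboring subregions removes the horizon under a thickness condition on the level set.

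## 1 INTRODUCTION

Partition-based methods for simulation optimization concentrate their effort on promising subregions (Norkin, Pflug, and Ruszczyński 1998; Shi and Ólafsson 2000). Probabilistic branch and bound (Zabinsky, Wang, Prasetio, Ghate, and Yen 2011) applies this idea to the set of the best $\delta$ fraction of solutions. Huang and Zabinsky (2013) added a confidence interval for the $\delta$ quantile. Their algorithm prunes a subregion whose sampled values all lie above the interval, maintains one whose values all lie below it, and never samples either again. It then *relocates* the quantile, so that the next interval can be computed from the undecided region alone.

Relocation is exact if all earlier decisions were correct (Huang and Zabinsky 2013, Theorem 1). The pruning test, however, is designed to tolerate a misclassified volume $\varepsilon$, and the intervals soon become much shorter than $\varepsilon$. Those authors point to the accuracy of relocation as an issue for further work. This leads to our question: *for how many iterations can the intervals be trusted?*

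Later versions of the algorithm allow for mistakes by moving the relocated quantile down and up by the tolerated volume (Huang 2016; Zabinsky and Huang 2020). This needs no smoothness, but the allowance is of order $\varepsilon$ and does not shrink. A separate line of work avoids mistakes by using known smoothness constants, for level sets (Bachoc, Cesari, and Gerchinovitz 2021), failure probabilities (Bernard, Cohen, Guyader, and Malrieu 2022), and quantiles (Gu and Rey 2024). In computer graphics, Kirk and Arvo (1991) observed that stopping when the first samples agree causes bias. We know of no earlier result that determines the size of this bias for PBnB with CI, or that justifies its intervals below the scale $\varepsilon$ once mistakes have occurred.

We answer the question for noise-free problems on $[0,1]^d$, $d\ge2$, as $\varepsilon\to0$. The decisive scale is
$$b=\big(\varepsilon/\ln(1/\varepsilon)\big)^{d/(d-1)},$$
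which is far smaller than $\varepsilon$. For Lipschitz functions and most levels, the intervals are asymptotically valid while their nominal width is much larger than $b$. For randomly perturbed $C^2$ functions and random $\delta$, the misclassified volume is of order $b$, and coverage is lost permanently once the width is much smaller than $b$. The transition takes a bounded number of iterations. In the perturbed setting, the unqualified coverage bound in Theorem 2 of Huang and Zabinsky (2013) therefore fails at late iterations. On the other hand, their unwidened interval remains valid down to length $o(\varepsilon^{d/(d-1)})$.

The horizon can be detected without knowing any constants: *stop when there are more current subregions than sample points per subregion.* Informally, when these two counts are equal, the sampling error is about the volume of one subregion, and so is the largest piece of the level set that has been overlooked.

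Section 2 specifies the algorithm. Section 3 proves the coverage results and analyzes a modification that has no horizon. Section 4 gives a numerical illustration, and Section 5 concludes.

## 2 Probabilistic Branch and Bound with Confidence Intervals

Let $S=[0,1]^d$ with $d\ge2$, let $v$ denote volume, and let $f:S\to\mathbb R$ be evaluated without noise. Write $L_t=\{x\in S:f(x)\le t\}$ and $F(t)=v(L_t)$. The target is $y=\min\{t:F(t)\ge\delta\}$. In all our results $F(y)=\delta$.

Branching cuts a box into $B\ge2$ equal slices, cycling through the coordinates. After $k$ rounds it gives a grid $\Pi_k$ of $B^k$ closed boxes, said to have *depth* $k$. Their sides lie between $h_k/B$ and $Bh_k$, where $h_k=B^{-k/d}$. At the start of iteration $k$, the list of current boxes is $\Sigma_k\subset\Pi_k$ and their union is $\tilde\Sigma_k$. The pruned and maintained regions are $\tilde\Sigma_k^P$ and $\tilde\Sigma_k^M$.

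**PBnB with CI without noise** (Huang and Zabinsky 2013)

**Step 0.** Initialize: Choose $\alpha,\delta,\varepsilon\in(0,1)$. Set $k=1$, $\Sigma_1=\Pi_1$ and $\tilde\Sigma_1^P=\tilde\Sigma_1^M=\emptyset$.

**Step 1.** Sample: Let $\alpha_k=\alpha B^{-k}$. Keep the earlier points, and add independent uniform points until each $\sigma\in\Sigma_k$ contains
$$n_k=\lceil\ln\alpha_k/\ln(1-\varepsilon)\rceil$$
points. Let $m_\sigma^-$ and $m_\sigma^+$ be the smallest and largest sampled values in $\sigma$, and let $N_k=n_k|\Sigma_k|$.

**Step 2.** Build the Interval: Set $\delta_k=(\delta-v(\tilde\Sigma_k^M))/v(\tilde\Sigma_k)$, and let $Z_k$ be binomial with parameters $N_k$ and $\delta_k$. Take the largest $r$ with $P(Z_k\le r-1)\le\alpha_k/2$ and the smallest $s$ with $P(Z_k\ge s)\le\alpha_k/2$. Report $I_k=[\ell_k,u_k]$, whose endpoints are the $r$th and $s$th smallest of the $N_k$ current values.

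**Step 3.** Update: Prune $\sigma$ if $m_\sigma^->u_k$, and maintain it if $m_\sigma^+<\ell_k$. Branch all other current boxes, increase $k$, and return to Step 1.

We call pruned and maintained boxes *removed*. If $\delta_k\notin(0,1)$, or if $r$ or $s$ lies outside $\{1,\dots,N_k\}$, the iteration reports nothing, removes nothing, and only branches. We let the algorithm run indefinitely; imposing a smallest box size simply truncates the run.

Throughout, $d$, $B$ and $\alpha$ are fixed, so $n_k\asymp k/\varepsilon$. Define
$$\Lambda=\ln(1/\varepsilon),\quad n=\Lambda/\varepsilon,\quad b=n^{-d/(d-1)},\quad w_k=\varepsilon^{1/2}h_k^{(d+1)/2},\quad k^*=\min\{k:w_k\le b\}.$$
The quantity $w_k$ is the nominal width of $I_k$. Direct calculation gives
$$k^*\asymp\Lambda,\qquad h_{k^*}^{1-d}\asymp n\Lambda^{(d-1)/(d+1)},\qquad w_{k+1}\le B^{-1/2}w_k,\qquad \varepsilon h_k\le C\Lambda(w_k+b).\tag{1}$$
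For the last bound, note that $\varepsilon h_k/w_k$ increases with $k$, while $\varepsilon h_k$ decreases, and check it at $k^*$.

## 3 Performance Analysis

We proceed in four stages. First, Theorem 1 shows that stratification and the reuse of points do no harm while no mistake has been made. Second, Lemmas 2 and 3 lead to coverage before the horizon in Theorem 4. Third, Lemma 5 leads to failure after the horizon in Theorem 6, and Corollary 7 evaluates the stopping rule. Finally, Theorem 8 treats the modified algorithm.

The letters $c,C$ denote positive constants that do not depend on $\varepsilon$ or $k$. The symbol $T=T(\varepsilon)$ denotes any integer that tends to infinity as $\varepsilon\to0$. Our statements become stronger when $T$ decreases, so in the proofs we assume $T\le\ln\ln\Lambda$ and that $\varepsilon$ is small whenever it tends to zero.

Imagine performing Step 1 in every box of every grid, including removed boxes. This does not change the algorithm. Given the numbers of inherited points, those points are independent and uniform in their boxes. By induction, the boxes of $\Pi_k$ therefore carry independent samples of $n_k$ independent uniform points. Let $\lambda_k=n_kB^k$, and let $\mu_k$ put mass $1/\lambda_k$ on each of these points.

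The total and signed misclassified volumes at level $t$ are
$$e_k(t)=v(\tilde\Sigma_k^P\cap L_t)+v(\tilde\Sigma_k^M\setminus L_t),\qquad D_k(t)=v(\tilde\Sigma_k^P\cap L_t)-v(\tilde\Sigma_k^M\setminus L_t).$$
We also use
$$F_k(t)=v(\tilde\Sigma_k^M)+v(\tilde\Sigma_k\cap L_t)=F(t)-D_k(t),\qquad G_k(t)=v(\tilde\Sigma_k^M)+\mu_k(\tilde\Sigma_k\cap L_t).$$
The number $Y_k(t)$ of current values not exceeding $t$ satisfies $Y_k(t)-N_k\delta_k=\lambda_k(G_k(t)-\delta)$. A reported interval contains $y$ if $r\le Y_k(y)<s$, that is, if both tails of $Z_k$ at $Y_k(y)$ exceed $\alpha_k/2$.

Let $\omega_k=(N_k\ln(2/\alpha_k)/2)^{1/2}/\lambda_k$, so that $\omega_k\le C(\varepsilon h_k^dv(\tilde\Sigma_k))^{1/2}$. Hoeffding's inequality for $Z_k$ gives
$$G_k(t)<\delta-\omega_k\ \Rightarrow\ \ell_k>t,\qquad\quad G_k(t')>\delta+\omega_k\ \Rightarrow\ u_k\le t'\tag{2}$$
for a reporting iteration. If both hypotheses hold, the iteration does report.

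**Theorem 1** *Let $f$ be measurable with $F(y)=\delta$. Whatever rule is used to remove boxes, the probability that $e_k(y)=0$ and iteration $k$ reports an interval missing $y$ is at most $\alpha_k$.*

*Proof.* Fix a deterministic division of $\Pi_k$ into current, pruned and maintained boxes that misclassifies no volume and leads to a report. For this division, $Y_k(y)$ is a sum of $N_k$ independent Bernoulli variables with total mean $N_k\delta_k$. Hoeffding (1956, Theorem 4) proved that such a sum satisfies $P(Y_k(y)\le i)\le P(Z_k\le i)$ for integers $0\le i\le N_k\delta_k-1$.

We check that $i=r-1$ qualifies. Since $s\le N_k$, we have $\delta_k^{N_k}<1/4$, and hence $N_k(1-\delta_k)>3/4$. A nondegenerate binomial variable with mean at least $0.29$ exceeds its mean with probability at least $1/4$ (Doerr 2018). Thus $P(Z_k<N_k\delta_k)\ge1/4>\alpha_k/2$, which forces $r\le N_k\delta_k$. We conclude that $P(Y_k(y)<r)\le\alpha_k/2$.

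For each such division, $Y_k(y)$ almost surely equals $\lambda_k\mu_k(L_y)$ minus a constant. The events $\{Y_k(y)<r\}$ for different divisions are therefore nested, and their union has probability at most $\alpha_k/2$. The upper tail is symmetric. □

We next bound the mistakes. Let $f$ be Lipschitz. For $\sigma\in\Pi_j$ define
$$\sigma^-=\sigma\cap\{f<m_\sigma^-\},\quad \sigma^+=\sigma\cap\{f>m_\sigma^+\},\quad g_\sigma^-=m_\sigma^--\min_\sigma f,\quad g_\sigma^+=\max_\sigma f-m_\sigma^+.$$
Then
$$P\big(v(\sigma^\pm)>p\,v(\sigma)\big)\le(1-p)^{n_j},\qquad g_\sigma^\pm\le Cv(\sigma^\pm)^{1/d}.\tag{3}$$
The second bound holds because $\sigma^-$ contains all points of $\sigma$ within distance $cg_\sigma^-$ of a minimizer, and likewise for $\sigma^+$.

Call $\sigma$ *deceptive* at $t$ if $\min_\sigma f\le t<m_\sigma^-$ or $m_\sigma^+<t<\max_\sigma f$. Let $W_k(t)$ be the union of the corresponding sets $\sigma^-$ or $\sigma^+$ over deceptive boxes of depth less than $k$, and let $W(t)=\bigcup_kW_k(t)$. If all intervals before iteration $k$ contain $y$, then every point misclassified so far lies in $W_k(y)$.

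**Lemma 2** *Let $f$ be Lipschitz and $\varepsilon$ small. For all $k$ and $1\le A\le\Lambda^5$,*
$$\int P\big(v(W(t))+\mu_k(W_k(t))>Ab\big)\,dt\le CA^{-1/2},\qquad \int P(W_k(t)\neq\emptyset)\,dt\le CB^k\varepsilon^{1/d}.$$

*Proof.* A box is deceptive on two intervals of levels, of lengths $g_\sigma^\pm$. By (3), $\mathbb E\,v(\sigma^\pm)^q\le C\lambda_j^{-q}$ for fixed $q>0$. After integration over $t$, the expected number of deceptive boxes of depth $j$ is therefore at most
$$CB^j\lambda_j^{-1/d}=C\lambda_j^{1-1/d}/n_j.$$
This proves the second claim. In the same way, the integrated expected volume that these boxes contribute to $W(t)$ is at most $C\lambda_j^{-1/d}/n_j$.

The latter bound also holds for their $\mu_k$ measure when $k>j$. Indeed, $\sigma^\pm$ contains no point drawn up to depth $j$. At depth $i>j$ it receives at most $\lambda_iv(\sigma^\pm)$ new points in conditional expectation, and $\sum_{i\le k}\lambda_i\le2\lambda_k$.

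Let $J$ be the last depth with $\lambda_J\le1/(Ab)$. Then $\lambda_J\asymp1/(Ab)$, $J\asymp\Lambda$ and $n_J\asymp n$. Use the count for depths up to $J$ and Markov's inequality for the rest. Both sums are dominated by their terms nearest $J$, and we obtain
$$C\frac{\lambda_J^{1-1/d}}{n}+C\frac{\lambda_J^{-1/d}}{nAb}\le CA^{-(d-1)/d}\le CA^{-1/2}.\qquad\square$$

Small mistakes are harmless only if the interval is not unusually short, which could happen if $L_y$ were nearly a union of boxes. Let $\rho_k(t)$ be the smallest volume of $L_t\triangle U$ over unions $U$ of boxes of $\Pi_k$. Let $\mathcal Y_\Gamma$ be the set of $t$ with $1/\Gamma\le F(t)\le1-1/\Gamma$ and $|F(t')-F(t)|\le\Gamma|t'-t|$ for all $t'$. A monotone function is differentiable almost everywhere, so these sets exhaust almost all of $f(S)$ as $\Gamma\to\infty$.

**Lemma 3** *Let $f$ be Lipschitz. For all $k$ and $\eta>0$, the set $\{t\in\mathcal Y_\Gamma:\rho_k(t)\le\eta h_k\}$ has Lebesgue measure at most $C\eta^{1/d}$, where $C$ may depend on $\Gamma$.*

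*Proof.* We may assume that $\eta$ is small. Write $h=h_k$. Let $t<t'$ belong to the set, with $t'-t\le c_0h$ for a small constant $c_0$, and let $U,U'$ be their best approximating unions. By the isoperimetric inequality in the cube, there are at least $ch^{1-d}$ pairs of boxes $\sigma\subset U$, $\tau\not\subset U$ that share a face. Each box belongs to at most $2d$ pairs.

At most $(2\eta+\Gamma c_0)h^{1-d}$ boxes lie in $U'$ but not in $U$. By Markov's inequality, at most $h^{1-d}/C_0$ boxes of $U$ have more than a fraction $C_0\eta$ of their volume outside $L_t$. At most as many boxes outside $U'$ have more than that fraction inside $L_{t'}$. If $C_0$ is large and $c_0,\eta$ are small, some pair avoids all three exceptions.

Within distance $C\eta^{1/d}h$ of the center of that pair's common face, there is then a point with $f\le t$ and a point with $f>t'$. Hence $t'-t\le C\eta^{1/d}h$. Covering $f(S)$ by $C/h$ intervals of length $c_0h$ completes the proof. □

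Let $\hat k$ be the last iteration before the inequality $|\Sigma_k|>n_k$ first holds.

**Theorem 4** *Let $f$ be Lipschitz and nonconstant. Draw $y$ from any fixed probability density on $f(S)$, and set $\delta=F(y)$. Let $\pi_\varepsilon(y)$ be the conditional probability that every iteration $k\le k^*-T$ reports an interval containing $y$. Then, as $\varepsilon\to0$,*
$$\max\{0,\ 1-\alpha-\pi_\varepsilon(y)\}\to0\quad\text{in probability}.$$
*The same holds with $\hat k$ in place of $k^*-T$.*

Since $F$ is strictly increasing on $f(S)$, this $y$ is the $\delta$ quantile. If $F$ is absolutely continuous, the theorem includes the case where $\delta$ is drawn from a density.

*Proof.* It suffices to consider $y\in\mathcal Y_\Gamma$ for fixed $\Gamma$. Let $k_0=\lfloor\ln\Lambda\rfloor$. For $k\le k^*-T$, write $i=k^*-k$, $\rho_k=\rho_k(y)$ and $\beta_k=(k\rho_k/\lambda_k)^{1/2}$. Consider the conditions
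$$\rho_k>i^{-2d}h_k,\qquad v(W(y))+\mu_k(W_k(y))\le i^4b,\qquad W_{k_0}(y)=\emptyset.\tag{4}$$
By Lemmas 2 and 3, the probability that one of them fails for some $k$, integrated over $y\in\mathcal Y_\Gamma$, is at most $C\sum_{i\ge T}i^{-2}+o(1)\to0$. The first condition and (1) give
$$\beta_k\ge c\,i^{-d}w_k\ge8i^4b,\qquad (\beta_k/\rho_k)^2=k/(\lambda_k\rho_k)\le C\varepsilon\Lambda^{2d}\to0.$$
The count $\lambda_k\mu_k(L_y)$ has variance at most $\lambda_k\rho_k$. By Bernstein's inequality, $|\mu_k(L_y)-\delta|\le\beta_k/8$ fails with probability at most $2e^{-k/200}$. We may therefore assume this bound for all $k_0<k\le k^*-T$, along with (4).

Suppose that all iterations before $k$ have reported intervals containing $y$. Then $e_k(y)\le\beta_k/8\le\rho_k/4$. Put $q=\delta-v(\tilde\Sigma_k^M)$ and $q'=1-\delta-v(\tilde\Sigma_k^P)$. We have
$$q=v(L_y\triangle\tilde\Sigma_k^M)-2v(\tilde\Sigma_k^M\setminus L_y)\ge\rho_k/2,$$
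and similarly $q'\ge\rho_k/2$. Thus $N_k\delta_k=\lambda_kq$ and $N_k(1-\delta_k)=\lambda_kq'$ are both much larger than $k$, so iteration $k$ reports. Moreover, $N_k\delta_k(1-\delta_k)\ge\lambda_k\rho_k/4$.

If $k\le k_0$, then $e_k(y)=0$. By Theorem 1, a first miss at one of these iterations has probability at most $\sum_k\alpha_k\le\alpha$.

If $k>k_0$, we use $|G_k(y)-\mu_k(L_y)|\le\mu_k(W_k(y))$ to get
$$|Y_k(y)-N_k\delta_k|\le\lambda_k\beta_k/4\le\tfrac12\big(kN_k\delta_k(1-\delta_k)\big)^{1/2}.$$
In particular $0<Y_k(y)<N_k$. Zubkov and Serov (2013) proved that both tails of a binomial$(N,p)$ variable at an integer $0<Y<N$ are at least $\Phi(-\sqrt{2NH})$. Here $\Phi$ is the standard normal distribution function, and $H\le(Y/N-p)^2/(p(1-p))$ is the relative entropy of $Y/N$ with respect to $p$. Both tails at $Y_k(y)$ are therefore at least $\Phi(-\sqrt{k/2})>2^{-k}$, and so $y\in I_k$.

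Finally, at $k=k^*-T$ these bounds and (1) give $|\Sigma_k|=B^k(q+q')\ge T^{-2d}h_k^{1-d}>n_k$. Hence $\hat k<k^*-T$ on the same event. □

We now show that the horizon is real. To exclude special alignments between $f$ and the grid, we make the following assumption.

(A1) $f(x)=f_0(x)+\langle a,x\rangle$, where $f_0$ is $C^2$ on a neighborhood of $S$, and $(a,\delta)$ is drawn from a fixed probability density on $\mathbb R^d\times(0,1)$.

Under (A1), constants may depend on $(a,y)$. "With high probability" means with probability tending to one, over both $(a,\delta)$ and the sampling.

For almost every $a$, each partial derivative of $f$ vanishes only on a null set. Then $f(X)$ has a density for uniform $X$, and it has the law of the $\delta$ quantile for uniform $\delta$. Consequently $(a,y)$ has a density. Also, almost surely there is an interior point $x_0$ with $f(x_0)=y$ at which no partial derivative vanishes.

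Choose a box $O\subset S$ around $x_0$, with rational vertices, on which all partial derivatives are bounded away from zero. Choose a smaller box $O'$ around $x_0$ in its interior.

The pairs $(a,y)$ for which $y$ is a critical value lie in the image of the Lipschitz map $x\mapsto(-\nabla f_0(x),\,f_0(x)-\langle\nabla f_0(x),x\rangle)$, which is a null set. So almost surely $\nabla f\ne0$ on $\{f=y\}$. Compactness and Fubini's theorem now give
$$v(\sigma\cap\{|f-t|\le\theta\})\le C\theta h_j^{d-1},\qquad v(O'\cap f^{-1}(J))\ge c|J|.\tag{5}$$
These hold for all $\theta>0$, $j\ge0$ and $\sigma\in\Pi_j$, for $t$ near $y$, and for intervals $J$ near $y$.

Set $\kappa=1/(20d)$, $\gamma=\varepsilon\Lambda^2$, and
$$\theta_j=T(w_j+b),\qquad R_j=\theta_j+\Lambda^2\varepsilon^{1/d}h_j.$$
Let $k_1$ be the last depth with $\theta_{k_1}B^{k_1}\le1/\Lambda$. Choose $k_2,k_3$ with $h_{k_2}\asymp b\varepsilon^{-2\kappa}$ and $h_{k_3}\asymp b\varepsilon^\kappa$. By (1), $0<k^*-k_1=O(\ln\Lambda)$, $k^*+T<k_2$ and $dk^*<k_3$. Also,
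$$\theta_{k_1}+\varepsilon h_{k_1}\le\Lambda^Cb,\qquad R_j\le CT\varepsilon^{2\kappa}h_j\quad(j\le k_2).\tag{6}$$
Call a box of depth $j\le k_2$ *critical* if the minimum or maximum of $f$ on it is within $R_j$ of $y$. The following events hold with high probability.

- **(E1)** For every box and every $t$, the volume fraction $p$ and the sample fraction $\hat p$ in $L_t$ satisfy $|\hat p-p|\le(\gamma\min\{p,1-p\})^{1/2}+\gamma$.
- **(E2)** No box of depth $j\le k_1$ has $m_\sigma^-$ or $m_\sigma^+$ within $\theta_j$ of $y$.
- **(E3)** For each $j\le k_2$, at most $\Lambda^2R_jB^j$ boxes of depth $j$ are critical.
- **(E4)** $v(W(y))\le\sqrt T\,b$.
- **(E5)** For every $k\le k_2$ and $t\in\{y,\,y\pm\theta_k\}$, we have $|\mu_k(L_t)-F(t)|\le\sqrt T\,w_k$.

For (E1), apply Bernstein's inequality on a grid of values of $p$ with mesh $\varepsilon$, and interpolate by monotonicity. The failure probability is at most $C\sum_jB^j\varepsilon^{-1}e^{-cj\Lambda^2}$. For fixed $a$, the failure probabilities of (E2) and (E3) integrate over $y$ to $O(1/\Lambda)$, by a union bound and Markov's inequality. Lemma 2 gives (E4). For (E5), only $Ch_k^{1-d}$ boxes have $0<p<1$, by (5), so Hoeffding's inequality bounds each failure probability by $2e^{-cTk}$.

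On (E1), every box of depth $j$ satisfies
$$v(\sigma^\pm)\le3\gamma v(\sigma),\qquad g_\sigma^\pm\le C\gamma^{1/d}h_j.\tag{7}$$

Pruning mistakes and maintaining mistakes push the quantile in opposite directions, so we must show that they do not cancel. Let the *reference run* use the same samples, with both $\ell_k$ and $u_k$ replaced by $y$. Let $D$ be its signed misclassified volume at level $y$ after $k_1$ iterations.

**Lemma 5** *Under (A1), $|D|\ge b/T$ with high probability.*

*Proof.* Let $j$ be the first depth with $\lambda_j\ge\sqrt T/b$, and let $\eta=\lambda_j^{-1/d}$. Then $j<k_1$, $n_j\asymp n$, and
$$\eta^d\asymp b/\sqrt T,\qquad \eta/h_j\to0,\qquad \eta B^j\to\infty,\qquad h_j^d\asymp nb/\sqrt T.$$
The signs of the partial derivatives on $O$ determine the corner $z_\tau$ at which $f$ is smallest on a box $\tau\subset O$. Call $\tau\in\Pi_j$ *eligible* if its parent lies in $O$ and has a different lowest corner. Call it *special* if, in addition, $\eta\le y-f(z_\tau)\le2\eta$.

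*There are many special boxes.* There are only countably many choices of $O$ and of the signs, so we may fix them. The measure $\nu_j$ with mass $B^{-j}$ at each eligible corner converges weakly to $\nu=(1-1/B)v|_O$. For a measure $\nu'$, put
$$Q(\nu')=\eta^{-1}\nu'\{x:\eta\le y-f(x)\le2\eta\}.$$

Suppose temporarily that $(a,y)$ is standard normal. For $x\ne x'$, the pair $(y-f(x),\,y-f(x'))$ is normal with covariance determinant at least $|x-x'|^2$. Its density is at most $1/|x-x'|$ and is jointly continuous in all arguments away from $x=x'$. Since $d\ge2$ and the corners are $ch_j$-separated, pairs with $0<|x-x'|\le\xi$ contribute $O(\xi^{d-1})$ to each of $\mathbb E\,Q(\nu_j)^2$, $\mathbb E\,Q(\nu_j)Q(\nu)$ and $\mathbb E\,Q(\nu)^2$. The diagonal contributes $O(1/(\eta B^j))$ to the first and nothing to the others. By weak convergence, the three expectations have the same limit.

Thus $Q(\nu_j)-Q(\nu)\to0$ in probability, and this conclusion passes to any density for $(a,y)$. By (5), $Q(\nu)\ge c$. With high probability there are therefore at least $c\eta B^j$ special boxes.

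*Many of them are still undecided.* For special $\tau$, the set $L_y\cap\tau$ lies within $C\eta$ of $z_\tau$ and has volume $V_\tau\asymp\eta^d$. The lowest corners of siblings differ in value by at least $ch_j$. Hence special boxes have distinct parents, and each such parent has volume at least $ch_j^d$ on both sides of the level $y$. Since $h_j^d\gg\sqrt T\,b$, on (E4) the reference run removes no ancestor of a special box.

Call a special box *open* if it inherits at most $3n_j/4$ points, none of them in $L_y$. Given $(a,y)$, special boxes are open independently, each with probability at least $c$. So the number of open boxes that are current at depth $j$ tends to infinity in probability.

*Their contributions do not cancel.* Condition on $(a,y)$ and on the samples at depths below $j$. Then $D$ is a constant plus a sum of independent variables $\xi_\sigma$, one for each current $\sigma\in\Pi_j$ together with its descendants.

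Let $\tau$ be open and current. With probability between $c$ and $1-c$, no new point falls in $L_y\cap\tau$. In that case $\tau$ is pruned and $\xi_\tau=V_\tau$. Otherwise, every descendant containing all of $L_y\cap\tau$ inherits a point of that set and cannot be pruned. The smallest such descendant has volume at most $C\eta^d$, so on (E1) the bound (7) gives $\xi_\tau\le C\gamma V_\tau$.

The conditional probability that (E1) fails tends to zero in probability, and $V_\tau\gg b/T$. Hence, with high probability, no interval of length $2b/T$ contains $\xi_\tau$ with conditional probability above $1-c/2$.

The Kolmogorov–Rogozin inequality (Rogozin 1961) states the following. If independent summands fall in any interval of a given length with probabilities at most $p_i$, then their sum does so with probability at most $C(\sum_i(1-p_i))^{-1/2}$. Applying it gives $P(|D|\le b/T)\to0$. □

**Theorem 6** *Under (A1), the following hold with high probability as $\varepsilon\to0$.*

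*(a) The first $dk^*$ iterations all report, and every reported interval $I_k$ lies within $T(w_k+b)$ of $y$.*

*(b) No interval reported at an iteration $k\ge k^*+T$ contains $y$.*

*(c) The volume misclassified over the entire run lies between $b/T$ and $Tb$.*

*Proof.* Assume (E1)–(E5) and $|D|\ge b/T$. Let $\mathcal C$ be the union of the critical boxes. By (E3), (5) and (6), for $t$ near $y$ and all $\theta>0$,
$$v(\mathcal C\cap\{|f-t|\le\theta\})\le C\theta\Lambda^2\sum_{j\le k_2}R_j/h_j\le\varepsilon^\kappa\theta.\tag{8}$$

*Iterations up to $k_2$.* We show by induction that iteration $k\le k_2$ reports $I_k\subset[y-\theta_k,y+\theta_k]$. Assume this for all earlier iterations, and let $|t-y|\le\theta_k$.

A box that survived iteration $k-1$ has $|f-y|\le Ch_k$ throughout. Hence
$$v(\tilde\Sigma_k)\le Ch_k,\qquad\omega_k\le Cw_k.\tag{9}$$
By (7), a box pruned at depth $j$ has $\min f\ge y-R_j$. Unless it is critical, it therefore lies entirely above $y+\theta_k$. Likewise, a maintained box that is not critical lies entirely below $y-\theta_k$.

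By (E2), the decisions at depths $j\le k_1$ agree with the reference run, and their mistakes lie in $W(y)$. A box removed at a depth $j>k_1$ makes a mistake only if it is critical, and then only in $\sigma^-\cup\sigma^+\cup\{|f-y|\le\theta_{k_1}\}$. By (E3) and (6)–(8), these later mistakes have total volume at most
$$6\gamma\Lambda^2\sum_{k_1<j\le k_2}R_j+\varepsilon^\kappa\theta_{k_1}\le\Lambda^C\varepsilon^\kappa b.$$
By (8), moving the level from $y$ to $t$ changes $e_k$ by at most $\varepsilon^\kappa\theta_k$. Therefore
$$e_k(t)\le2\sqrt T(w_k+b),\qquad\text{and}\qquad |D_k(y)-D|\le\Lambda^C\varepsilon^\kappa b\ \text{ if }k>k_1.\tag{10}$$

Next we compare $G_k$ with $F_k$. In the notation of (E1),
$$G_k(t)-F_k(t)=\mu_k(L_t)-F(t)-\sum_{\sigma\in\Pi_k\setminus\Sigma_k}v(\sigma)(\hat p_\sigma-p_\sigma).$$
Only boxes with $0<p_\sigma<1$ contribute to the sum. They lie in $\mathcal C\cap\{|f-t|\le Ch_k\}$, so their total volume is $V\le C\varepsilon^\kappa h_k$. They also satisfy $\sum v(\sigma)\min\{p_\sigma,1-p_\sigma\}\le e_k(t)$. By (E1) and the Cauchy–Schwarz inequality, the sum is at most $(\gamma Ve_k(t))^{1/2}+\gamma V$ in absolute value. Using (1), (10) and (E5), we obtain
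$$|G_k(t)-F_k(t)|\le\sqrt T\,w_k+\varepsilon^{\kappa/3}(w_k+b)\qquad\text{for }t\in\{y,\,y\pm\theta_k\}.\tag{11}$$

At $t=y\pm\theta_k$, it follows that $|G_k(t)-F(t)|\le4\sqrt T(w_k+b)$. On the other hand, $|F(t)-\delta|\ge cT(w_k+b)$ by (5). Now (2) and (9) complete the induction.

For $k^*+T\le k\le k_2$ we have $w_k\le B^{-T/2}b$. Then (10) and (11) give $|G_k(y)-\delta|\ge b/(2T)>\omega_k$. Almost surely no sampled value equals $y$, so (2) yields $y\notin I_k$.

*Later iterations.* By (5) and (10), there is a level $y'$ with
$$F_{k_2}(y')=\delta,\qquad cb/T\le|y'-y|\le C\sqrt T\,b.\tag{12}$$
We show that the intervals settle near $y'$. Put $\theta'=\varepsilon^{2\kappa}b$ and $\zeta=\sqrt\gamma\,h_{k_2}$. For $k\ge k_2$, (E1) and (9) give $\sup_t|G_k(t)-F_k(t)|+\omega_k\le C\zeta$. By (2) and the continuity of $F_k$, both endpoints $t$ of a reported interval satisfy $|F_k(t)-\delta|\le C\zeta$.

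Let $\Delta_k=|F_k(y')-\delta|$. By (7), the volume that iteration $k$ prunes from $L_{y'}$ is at most
$$3\gamma v(\tilde\Sigma_k)+|F_k(y')-F_k(u_k)|\le\Delta_k+C\zeta.$$
The same bound holds for the volume it maintains outside $L_{y'}$. Thus $\Delta_{k+1}\le2\Delta_k+C\zeta$, with $\Delta_{k_2}=0$. Since $2^{k_3-k_2}\le C\varepsilon^{-3\kappa d}$ and $\kappa=1/(20d)$,
$$\sum_{k=k_2}^{k_3}(\Delta_k+\zeta)\le C\Lambda\varepsilon^{1/2-2\kappa-3\kappa d}\,b=o(\theta').\tag{13}$$

We claim that each iteration $k_2\le k\le k_3$ reports $I_k\subset[y'-\theta',y'+\theta']$. Assume this for the earlier iterations in that range. Consider a point $x\in O'\setminus\mathcal C$ with $|f(x)-y'|\le\theta'$, at distance at least $c_0h_{k_3}$ from every vertex of $\Pi_{k_3}$.

Such a point lies in $\tilde\Sigma_{k_2}$. On each box that contains it and has depth between $k_2$ and $k_3$, the function $f$ is monotone in every coordinate with slopes bounded away from zero. So $f(x)$ is at least $cc_0h_{k_3}$ away from both extremes of $f$ on that box. Both $\theta'$ and the gaps in (7) are $o(h_{k_3})$. The box therefore has sampled values on both sides of $[y'-\theta',y'+\theta']$ and is not removed. Hence $x\in\tilde\Sigma_k$.

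By (5), each of the slabs $\{y'-\theta'<f\le y'\}$ and $\{y'<f\le y'+\theta'\}$ has volume at least $c\theta'$ in $O'$. Deleting $\mathcal C$ costs at most $\varepsilon^\kappa\theta'$. Deleting the neighborhoods of the at most $Ch_{k_3}^{1-d}$ nearby vertices costs at most $Cc_0^{d-1}\theta'$. For small $c_0$ we conclude that $|F_k(y'\pm\theta')-F_k(y')|\ge c\theta'/2$. The claim now follows from (13) and (2).

After iteration $k_3$, the current region lies in $\{|f-y'|\le Ch_{k_3}\}$, so all later intervals lie within $Ch_{k_3}=o(b/T)$ of $y'$. Together with (12), this proves (a) and (b).

The lower bound in (c) follows from $|D|\ge b/T$. For the upper bound, add $e_{k_2}(y)$, the mistakes relative to $y'$ bounded in (13), the volume remaining after iteration $k_3$, and $|F(y')-F(y)|$. The total is at most $C\sqrt T\,b$. □

By Theorem 6, no rule for choosing among the reported intervals can select a valid one whose nominal width is much smaller than $b$. The observable rule comes within a factor of about $\sqrt\Lambda$ of that limit.

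**Corollary 7** *Under (A1), with probability at least $1-\alpha-o(1)$, the interval $I_{\hat k}$ contains $y$ and has length at most $T\sqrt\Lambda\,b$. For slowly growing $T$, this bound is $o(\varepsilon^{d/(d-1)})$.*

*Proof.* Apply Theorem 4 conditionally on $a$. It gives coverage, and its proof gives $\hat k<k^*$. By (9), $n_{\hat k+1}<|\Sigma_{\hat k+1}|\le Ch_{\hat k}^{1-d}$. This forces $\hat k\ge c\Lambda$, and then $h_{\hat k}^{1-d}\ge cn$. Hence $w_{\hat k}\le C\sqrt\Lambda\,b$. Now use Theorem 6(a) with $\lfloor\sqrt T\rfloor$ in place of $T$. □

The mistakes in Lemma 5 occur where the level set clips a corner of a box. Such a corner is visible from the adjacent boxes. This suggests a version of the buffer zones used in adaptive mesh refinement (Berger and Oliger 1984).

**Step 3′.** Prune $\sigma$ only if $m_\tau^->u_k$ for every current box $\tau$ that touches $\sigma$, including $\sigma$ itself. Maintain $\sigma$ only if $m_\tau^+<\ell_k$ for all these boxes. Branch the rest, increase $k$, and return to Step 1.

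We use two assumptions. The first is a two-sided form of the standardness condition of set estimation (Cuevas 1990).

(A2) The function $f$ is continuous and $F(y)=\delta$. There is $c_1>0$ such that, whenever $f(x)=y$ and $0<\eta\le1$, the set $\{x'\in S:\|x'-x\|_\infty\le\eta\}$ contains volume at least $c_1\eta^d$ of each of $\{f<y\}$ and $\{f>y\}$.

(A3) The function $f$ is Lipschitz, $|f(x)-y|\ge c\operatorname{dist}(x,\{f=y\})$ on $S$, and $|F(y+t)-\delta|\asymp|t|$ for small $t$.

By compactness, both hold if $f$ is $C^1$ and $y$ is a regular value of its restriction to every face of $S$, including $S$ itself.

**Theorem 8** *Use Step 3′, assume (A2), and suppose that $\chi=c_1(3B)^{-d}/|\ln(1-\varepsilon)|\ge2$. With probability at least $1-\alpha-2\alpha^\chi$, no point is ever misclassified and every reported interval contains $y$.*

*Suppose that (A3) also holds and $\varepsilon\to0$. Then, with probability at least $1-\alpha-o(1)$, in addition every iteration $k$ reports an interval within $Tw_k$ of $y$, and the first $k$ iterations use at most $Ckh_k^{1-d}/\varepsilon$ evaluations.*

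*Proof.* Let $\eta_k=h_k/(3B)$, and measure distances in the maximum norm. For each $\sigma\in\Pi_k$ within $\eta_k$ of $\{f=y\}$, fix a cube of radius $\eta_k$ that meets $\sigma$ and is centered on $\{f=y\}$. Every box of $\Pi_k$ meeting this cube touches $\sigma$.

A set of volume $V$ contains no point of the depth-$k$ sample with probability at most $e^{-\lambda_kV}$. So all the chosen cubes, at all depths, contain sampled points of both $\{f<y\}$ and $\{f>y\}$, except with probability at most $2\sum_kB^k\alpha_k^\chi\le2\alpha^\chi$.

Assume this event. Suppose that $\tilde\Sigma_k$ contains the $\eta_k$-neighborhood of $\{f=y\}$, and that iteration $k$ does not report an interval missing $y$. Then Step 3′ removes no box meeting that neighborhood, so the neighborhood property passes to $k+1$. Each removed box is connected and avoids $\{f=y\}$. It therefore lies on the same side as its sample and is correctly classified. A first miss can thus occur only when $e_k(y)=0$, and Theorem 1 bounds its probability by $\alpha$.

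Under (A3), removed boxes satisfy $|f-y|\ge ch_k$, whereas $Tw_k=o(h_k)$. Hence $G_k(t)=\mu_k(L_t)$ at $t=y\pm Tw_k$. As for (E5), this is within $\sqrt T\,w_k$ of $F(t)$ for all $k$, except with probability $o(1)$.

If $v(\tilde\Sigma_k)\le Ch_k$, then (2) and (A3) show that iteration $k$ reports an interval within $Tw_k$ of $y$. A surviving box then has $|f-y|\le Ch_k$ throughout, which gives the volume bound for $k+1$. Summing $n_j|\Sigma_j|\le Cjh_j^{1-d}/\varepsilon$ over $j\le k$ bounds the number of evaluations. □

For fixed small $\varepsilon$, Theorem 8 gives intervals of length $O((\ln N/N)^{1/2+1/(d-1)})$ after $N$ evaluations, simultaneously over the whole run. Gu and Rey (2024) obtain sure brackets of length $O(N^{-1/(d-1)})$ from a known Lipschitz constant and a level set condition. The additional factor of about $N^{-1/2}$ is the familiar gain from stratified sampling (Haber 1966).

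## 4 Numerical Illustration

We evaluate the formulas at the settings of Huang and Zabinsky (2013), namely $d=B=2$, $\alpha=0.05$, $\delta=0.1$ and $\varepsilon=0.025$. These are hand calculations, not simulations. Since the constants in Theorems 4 and 6 are unspecified, they indicate scale only.

The definitions give $k^*=16$. Suppose that the level set is a disc of area $0.1$. Its boundary crosses about $0.714(p+q)$ boxes of a $p\times q$ grid, and branching doubles this number. Table 1 compares the resulting counts with $n_k$. The observable rule would stop near iteration 16 as well.

Table 1: Points per subregion and approximate number of current subregions for a disc.

| Iteration $k$ | 14 | 15 | 16 | 17 |
|---|---|---|---|---|
| Points per subregion | 502 | 529 | 557 | 584 |
| Current subregions | 274 | 365 | 548 | 731 |

The intervals tabulated by Huang and Zabinsky (2013) end at iteration 14, shortly before $k^*$. From iteration 10 to 14, their half-widths shrink by average factors of $0.61$ and $0.69$ per iteration on the two test functions. The nominal factor is $w_{k+1}/w_k=2^{-3/4}\approx0.59$.

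## 5 Conclusion

For noise-free Lipschitz problems and most levels, the intervals of PBnB with CI remain asymptotically valid well after the scale of the tolerance $\varepsilon$ has been passed. For randomly perturbed smooth problems, they fail permanently when their width falls below $(\varepsilon/\ln(1/\varepsilon))^{d/(d-1)}$, the order of the misclassified volume. A user can stop before this point by comparing the number of subregions with the number of points in each. Under a thickness condition, consulting neighboring subregions removes the horizon altogether.

Theorems 4 and 6 are asymptotic in $\varepsilon$ and concern typical levels, not every prescribed level. They do not cover noisy evaluations or discrete variables. Extending them to those cases, and finding the coverage probability inside the transition window, remain open.
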